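# Adaptive identification without identifiability for three classes of delay, heat and wave equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An irrational transfer function can be written as a ratio of two power series in infinitely many ways. The adaptive algorithm of Chattopadhyay, Sukumar and Natarajan estimates the first $n+1$ coefficients of both series from the response to $n+1$ harmonics of a frequency $\omega_n$. Its analysis presumes that enough coefficients are known to single out one representation. We ask what the algorithm does when only the normalization $q_0=1$ is imposed. We consider three classes of exponentially stable plants with finitely many zeros, defined by their growth at high frequencies. As time and then $n$ tend to infinity, the estimates converge to the coprime representation of least exponential type, under the following conditions. For plants of delay type with delay $\tau$ we require $\limsup\omega_n\tau<\pi$, and $\pi$ cannot be increased. For plants of heat type we require $\omega_n=o(n)$. For plants of wave type we require that $\omega_n\to0$ and that the modulus of the high-frequency reflection coefficient is neither zero nor an integer power of Halphen's constant $0.10765\ldots$. The classes contain 1D heat and wave equations with smooth spatially-varying coefficients, actuated at one end and observed at the other. In contrast, the estimates are unbounded for a heat equation with a generic distributed sensor.

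*Keywords:* adaptive identification, identifiability, irrational transfer function, rational interpolation, Halphen's constant.

## 1. Introduction

An adaptive identifier is normally designed for a model whose unknown parameters are determined by the input-output behaviour. For a finite-dimensional plant of known order, a coprime fraction with one normalized coefficient is such a model. For an infinite-dimensional plant it is not, since the numerator and denominator can both be multiplied by an exponential without creating a common zero.

Chattopadhyay, Sukumar and Natarajan [4] proposed an update law for the power series coefficients of the numerator and denominator of a stable irrational transfer function. They proved convergence under a quantitative persistency of excitation hypothesis, which they checked numerically for a delay system, a heat equation and a wave equation. In each example all but finitely many coefficients of one series are supplied in advance. They explain the need for such information by pointing to the representations $e^{-s}/1$ and $1/e^{s}$ of a delay [4, Remark 3.2]. Their law can nevertheless be run without this information. Does it then converge, and if so, to which representation?

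The question leads to rational interpolation. For $e^{-s}$, the numerators and denominators of the diagonal Padé approximants tend to $e^{-s/2}$ and $e^{s/2}$. Arms and Edrei [1] extended this classical fact to Pólya frequency series, whose zeros and poles are real. For the exponential function, Iserles [9] studied equispaced real nodes. Convergence was proved for bounded real nodes in [2], for complex nodes of at most logarithmic growth in [15], and for complex nodes of size $O(n^{1-\epsilon})$ in [5]. Recently Denisov and Yattselev [7] studied AAA interpolants on an interval for Nevanlinna–Pick functions and Pólya frequency series. In our problem the poles need not be real, and the nodes are imaginary and may grow linearly in $n$ or faster. There is also one more equation than there are unknowns.

We answer the question for three classes of plants with finitely many zeros, which contain the three examples in [4]. Under the conditions in Assumption 3.1, the law converges to the coprime representation of least exponential type. In particular, it places half of a delay in the numerator and half in the denominator. No persistency hypothesis is needed. For wave equations we exclude zero and a geometric sequence of reflection coefficients. The ratio of this sequence turns out to be the constant of the "1/9" problem, identified by Magnus and by Gonchar and Rakhmanov [8].

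Our proof is a compactness version of the steepest descent method for orthogonal polynomials [6], which was applied to the exponential function in [5, 15]. The normalizing function, the lens and the Airy functions come from that method. The perturbation of end points follows [10].

Section 2 recalls the update law and states the problem. Section 3 contains the main theorem, which rests on an interpolation result proved in Section 4. Examples, including the divergent one, are in Section 5, and Section 6 lists what remains open.

*Notations:* We write $j=\sqrt{-1}$ and use principal roots unless stated otherwise. Let $\mathsf K$ and $\mathsf E$ be the complete elliptic integrals at the modulus $k_0=0.9089\ldots$ for which $\mathsf K=2\mathsf E$. Let $\mathsf K'$ be the integral of the first kind at the complementary modulus. Halphen's constant is
$$\Lambda=e^{-\pi\mathsf K'/\mathsf K}=0.10765\ldots .$$

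## 2. Problem Statement

As in [4], let $\Sigma$ be an exponentially stable SISO linear system whose transfer function $\mathbf G$ is bounded and analytic on a half-plane $\operatorname{Re}s>-\epsilon$. Its response to a sinusoid is the usual steady state plus a transient which is square integrable against an increasing exponential weight. A *representation* of $\mathbf G$ is a pair of real entire functions of exponential type such that
$$\mathbf G(s)=\frac{\sum_{k\ge0}p_ks^k}{\sum_{k\ge0}q_ks^k},\qquad q_0=1. \tag{2.1}$$
It is *coprime* if the two functions have no common zero.

Fix $n$ and $\omega_n>0$. Apply the input $u_n(t)=\sum_{i=1}^{n+1}\sin(i\omega_nt)$ and let $y_n$ be the output. Pass $u_n$ and $-y_n$ through the filter
$$\mathbf E_n(s)\,[1\ \ s\ \cdots\ s^n]^\top,\qquad \mathbf E_n(s)=\Big(1+\frac{s}{(n+1)\omega_n}\Big)^{-n-1},$$
and stack the results in $\Phi_n(t)\in\mathbb R^{2n+2}$, with $\Phi_n(t)=0$ for $t<0$. Let
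$$\bar\beta_n=[\bar p_0\ \cdots\ \bar p_n\ \ 1\ \ \bar q_1\ \cdots\ \bar q_n]^\top,$$
and let $\bar\alpha_n\in\mathbb R^{2n+1}$ be this vector without the entry $1$. With a gain $\Gamma>0$, the update law of [4] is
$$\dot{\bar\alpha}_n=-\Gamma\,\nabla_{\bar\alpha_n}J_n,\qquad J_n(t)=\int_{t-2\pi/\omega_n}^t\big(\bar\beta_n(t)^\top\Phi_n(t')\big)^2dt'. \tag{2.2}$$

> **Problem 2.1.** Decide whether $\bar\alpha_n(t)$ converges as $t\to\infty$ and then $n\to\infty$. If it does, determine which representation (2.1) it selects.

## 3. Convergence of the Update Law

The following assumption concerns the plant and the frequencies. None of the plant data in it are given to the update law.

> **Assumption 3.1.** We have $\mathbf G=N/D$, where $N\ne0$ is a real polynomial of degree $\ell$, $D$ is real entire, $D(0)=1$, and $N,D$ have no common zero. One of the following holds, with all estimates in $s$ uniform as $|s|\to\infty$.
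>
> **(D) Delay type.** For some $\tau>0$, $\log|D(s)|\le\tau\operatorname{Re}s+o(|s|)$, with equality in some sector $|\arg s|\le\pi/2+\epsilon$. Moreover $\limsup\omega_n\tau<\pi$.
>
> **(H) Heat type.** For some $T>0$, $\log|D(s)|\le T\operatorname{Re}\sqrt s+o(|s|^{1/2})$, with equality in every sector $|\arg s|\le\pi-\epsilon$. Moreover $\omega_n=o(n)$.
>
> **(W) Wave type.** For some $T>0$, $\log|D(s)|\le T|\operatorname{Re}s|+o(|s|)$. For some integer $\kappa$, $s^{-\kappa}e^{\mp Ts}D(s)\to A_\pm\neq0$ in every sector $|\arg(\pm s)|\le\pi/2-\epsilon$. Moreover $\omega_n\to0$, and $|A_-/A_+|$ is not an integer power of $\Lambda$.

We call $A_-/A_+$ the reflection coefficient. Put $\tau=0$ in cases (H) and (W), and define
$$N_*(s)=e^{-\tau s/2}N(s)=\sum_kp_k^*s^k,\qquad D_*(s)=e^{-\tau s/2}D(s)=\sum_kq_k^*s^k. \tag{3.1}$$

**Remark 3.2.** Hadamard's theorem, applied to the numerator, shows that the coprime representations are the pairs $e^{bs}(N_*,D_*)$ with $b\in\mathbb R$. The larger of the two exponential types is $\tau/2+|b|$ in cases (D) and (H), and $T+|b|$ in case (W). So (3.1) is the unique coprime representation of least exponential type.

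Let $X_n=\{\pm ji\omega_n:1\le i\le n+1\}$. For $x\in X_n$, an *interpolant omitting $x$* is a pair $(P,Q)\ne(0,0)$ of complex polynomials of degree at most $n$ such that $QN-PD$ vanishes on $X_n\setminus\{x\}$. One exists by a dimension count.

The next lemma identifies the limit of (2.2) as a weighted least-squares fit of Levy's kind [11]. Its second part is Jacobi's description of least-squares solutions, see [3].

> **Lemma 3.3.** (i) Suppose that the quadratic function
> $$\sum_{x\in X_n}|\mathbf E_n(x)|^2\,|P(x)-\mathbf G(x)Q(x)|^2 \tag{3.2}$$
> has a unique minimizer $(\bar P_n,\bar Q_n)$ among real polynomials of degree at most $n$ with $Q(0)=1$. Then every solution of (2.2) converges to its coefficients.
>
> (ii) Suppose that every interpolant omitting any one node has $Q(0)\ne0$. Then (i) applies, and $(\bar P_n,\bar Q_n)$ is a convex combination of the $2n+2$ interpolants normalized by $Q(0)=1$.

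*Proof.* Write (3.2) as $\|\mathsf A\alpha-\mathsf b\|_2^2$ with $\mathsf A\in\mathbb C^{(2n+2)\times(2n+1)}$. The rows come in conjugate pairs, so $\mathsf A^*\mathsf A$ and $\mathsf A^*\mathsf b$ are real. The harmonics are orthogonal over a period, and the contribution of the transients tends to zero. Hence (2.2) reads
$$\dot{\bar\alpha}_n=-\frac{\pi\Gamma}{\omega_n}\Big[\big(\mathsf A^*\mathsf A+o(1)\big)\bar\alpha_n-\mathsf A^*\mathsf b+o(1)\Big]\qquad(t\to\infty).$$
Uniqueness of the minimizer means that $\mathsf A^*\mathsf A>0$. Part (i) follows by using the squared distance to the minimizer as a Lyapunov function.

In (ii), each matrix $\mathsf A_x$ obtained by deleting the row $x$ is invertible. Let $\alpha_x$ solve the corresponding square system. Cramer's rule for the normal equations and the Cauchy–Binet formula give
$$(\mathsf A^*\mathsf A)^{-1}\mathsf A^*\mathsf b=\frac{\sum_x|\det\mathsf A_x|^2\alpha_x}{\sum_x|\det\mathsf A_x|^2}.\qquad\square$$

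The following proposition is proved in Section 4, without using the stability of $\Sigma$.

> **Proposition 3.4.** Let Assumption 3.1 hold. For each $n$ choose any $x_n\in X_n$ and any interpolant $(P_n,Q_n)$ omitting $x_n$. Then $Q_n(0)\ne0$ for all large $n$, and $(P_n,Q_n)/Q_n(0)\to(N_*,D_*)$ locally uniformly in $\mathbb C$.

Let $\alpha_n^*=[p_0^*\ \cdots\ p_n^*\ \ q_1^*\ \cdots\ q_n^*]^\top$. Our main result solves Problem 2.1 for the plants in Assumption 3.1.

> **Theorem 3.5.** Let Assumption 3.1 hold. For all large $n$, the solution of (2.2) has a limit as $t\to\infty$ which is independent of $\Gamma$ and $\bar\alpha_n(0)$. Furthermore,
> $$\lim_{n\to\infty}\ \lim_{t\to\infty}\|\bar\alpha_n(t)-\alpha_n^*\|_2=0, \tag{3.3}$$
> and $(\bar P_n,\bar Q_n)\to(N_*,D_*)$ locally uniformly in $\mathbb C$.

*Proof.* The choices in Proposition 3.4 are arbitrary. So for large $n$ no interpolant has $Q(0)=0$, and the normalized interpolants converge uniformly with respect to the omitted node. Lemma 3.3 gives the limit in $t$ and the locally uniform convergence. Parseval's identity on $|s|=1$ gives (3.3). $\square$

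By Hurwitz's theorem, the estimated poles and zeros in bounded sets converge to the true ones with their multiplicities. All surplus poles and zeros leave every bounded set.

**Remark 3.6.** The constant $\pi$ in (D) is sharp. Let $D=e^{\tau s}D_0$ with $D_0$ a polynomial. Let $\omega_n=\omega$, where $\omega\tau>\pi$ is not a multiple of $\pi$. Choose $\tau'\equiv\tau\pmod{2\pi/\omega}$ with $0<\omega|\tau'|<\pi$. Replacing $\tau$ by $\tau'$ does not change (3.2). Proposition 3.4 applies to $(N,e^{\tau's}D_0)$, after the substitution $s\mapsto-s$ if $\tau'<0$. The estimates therefore converge to $(e^{-\tau's/2}N,\,e^{\tau's/2}D_0)$, which does not represent $\mathbf G$.

## 4. Proof of Proposition 3.4

It suffices to show that every subsequence has a further subsequence along which constant multiples of $(P_n,Q_n)$ converge to $(N_*,D_*)$. We therefore pass to subsequences freely. The plan is to rescale the interpolation problem, pass to a limit and count the zeros of the limit.

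### 4.1. Scaling and the phase function

In case (D) we may suppose that $\omega_n\tau\to2\phi$ with $0\le\phi<\pi/2$. Put $s=\rho_n\zeta$, $z=\zeta^d$ and $m=\lfloor n/d\rfloor$, with the following data. We take $c=2$ when $\phi=0$.

| Case | $d$ | $c$ | $\rho_n$ | $\sigma$ | $H(z)$ | $\mathcal S$ | $\vartheta$ |
|---|---|---|---|---|---|---|---|
| (D) | 1 | $2\phi/\sin\phi$ | $cn/\tau$ | $\sin\phi$ | $c\operatorname{Re}z$ | $j[-\sigma,\sigma]$ | $\pi/2$ |
| (H) | 1 | $2\pi/\mathsf K$ | $(cn/T)^2$ | 0 | $c\operatorname{Re}\sqrt z$ | $(-\infty,0]$ | $2\arcsin k_0$ |
| (W) | 2 | $2\pi/\mathsf K$ | $cm/T$ | 0 | $c\operatorname{Re}\sqrt z$ | $(-\infty,0]$ | $2\arcsin k_0$ |

We may suppose that $\iota=n-dm$ is constant. Let $\nu$ be the uniform probability measure on $[-\sigma,\sigma]$, a point mass if $\sigma=0$. Define
$$U(z)=2\int\log|z-jt|\,d\nu(t),\quad \Omega_n(\zeta)=\prod_{x\in X_n\setminus\{x_n\}}\Big(\zeta-\frac x{\rho_n}\Big),\quad W_n(\zeta)=\frac{D(\rho_n\zeta)}{\Omega_n(\zeta)}.$$
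By Assumption 3.1, locally uniformly for $z\notin j[-\sigma,\sigma]$,
$$\tfrac1m\log|W_n(\zeta)|\le H(z)-U(z)+o(1). \tag{4.1}$$
Off $\mathcal S$, the function $U-H$ is locally the real part of an analytic function $V$.

Let $a=e^{j\vartheta}$ and $\gamma_2=\{e^{j\psi}:|\psi|\le\vartheta\}$. Let $\gamma_1$ be the complementary arc of the unit circle. Let $R(z)=\sqrt{(z-a)(z-\bar a)}$ be cut along $\gamma_2$, with $R(z)\sim z$ at infinity. Then $R(0)=-1$.

> **Lemma 4.1.** There is a function $M$, analytic off $\mathcal S$ and satisfying $M(\bar z)=\overline{M(z)}$, with the following properties.
>
> (i) $V'+RM$ extends to a function $2g'$ which is analytic off $\gamma_2$ and equals $2/z+O(z^{-2})$ at infinity. In case (D), $g'(0)=-c/2$.
>
> (ii) Let $h=2\operatorname{Re}g-U+H$, with the constant in $g$ chosen so that $h(a)=h(\bar a)=0$. The boundary values of $h$ from inside the unit disc are negative except at $a,\bar a$. There is an arc $\gamma_0$ in the disc from $\bar a$ to $a$, radial near its ends, on which $h>0$ except at the ends. The closed region between $\gamma_0$ and $\gamma_2$ avoids $\mathcal S$ and lies in $|\arg z|\le\vartheta$.
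>
> (iii) The function $Z=-zRM$ satisfies $Z\sim c_*(1-z/a)^{1/2}$ as $z\to a$ in the disc, where $c_*\ne0$ and $|\arg c_*|<\pi/4$.

*Proof.* Once (i) holds, $h$ is continuous in the disc with values in $(-\infty,\infty]$, and $h(\bar z)=h(z)$. Off $\mathcal S$ we have $h=\operatorname{Re}\int_a^zRM$. So for $z=\varrho e^{j\psi}$,
$$\varrho\,\partial_\varrho h=-\operatorname{Re}Z,\qquad \partial_\psi h=\operatorname{Im}Z. \tag{4.2}$$

*Case (D).* Here $V'=2\int(z-jt)^{-1}d\nu(t)-c$. Take
$$M(z)=2\int\frac{d\nu(t)}{\sqrt{1-t^2}\,(z-jt)}.$$
Since $R(jt)=-\sqrt{1-t^2}$, the singularities of $V'$ and $RM$ on $\mathcal S$ cancel. The expansion at infinity follows from the symmetry of $\nu$ and from $2\int(1-t^2)^{-1/2}d\nu=c$. The function $2g'+c$ is odd in the disc. This proves (i).

In the disc,
$$Z=2\sqrt{1+z^2}\int\frac{d\nu(t)}{\sqrt{1-t^2}\,(1+t^2z^{-2})},$$
which gives (iii) with $c_*>0$. Let $z=e^{j\psi}$ with $0<\psi<\pi/2$. The factor $\sqrt{1+z^2}$ has argument $\psi/2$, and the integrand has argument in $[0,\pi/2)$. So $\partial_\psi h>0$. As $h$ is symmetric in both axes, it is negative on the circle except at $\pm j$.

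In the first quadrant of the disc, substituting $t'=t/\sqrt{1-t^2}$ gives
$$RM=-\frac2\sigma\arctan\big(\tan\phi\,\sqrt{1+z^{-2}}\big),$$
to be read as $-2\sqrt{1+z^{-2}}$ if $\sigma=0$. The square root lies in the fourth quadrant, so $\operatorname{Im}(RM)>0$. Thus $h$ decreases in the upward direction. By continuity and (iii), $h>0$ on the open vertical diameter. We take this diameter as $\gamma_0$, with a small detour to the right of $\mathcal S$.

*Cases (H) and (W).* Here $V'=2/z-c/(2\sqrt z)$. Take $M=S/z$, where
$$S(z)=\frac c{2\pi}\int_0^\infty\frac{\sqrt t\,dt}{|t+a|\,(t+z)}.$$
Then $z(V'+RM)=2-\frac c2\sqrt z+RS$. Since $R(-t)=-|t+a|$, the jumps of the last two terms across the negative axis cancel. Rotating the ray of integration slightly shows that $S$ is $O(1)$ at $0$ and $O(|z|^{-1/2})$ at infinity, in all directions. So the singularities of the sum at these two points are removable.

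By (A.1) in the Appendix, $S(0)=c\mathsf K/\pi=2$, so the sum vanishes at $0$. Also by (A.1), as $z\to+\infty$,
$$S(z)-\frac c{2\sqrt z}=\frac c{2\pi}\int_0^\infty\Big(\frac{\sqrt t}{|t+a|}-\frac1{\sqrt t}\Big)\frac{dt}{t+z}=o(1/z).$$
So the sum equals $2$ at infinity, and (i) follows.

Now let $0<\varrho\le1$ and $0<\psi<\pi$. We have
$$\sqrt z\,S(z)=\frac{c\sqrt\varrho}{2\pi}\int_0^\infty\frac{t}{|t+a|}\cdot\frac{(t+\varrho)\cos\frac\psi2+j(t-\varrho)\sin\frac\psi2}{\sqrt t\,|t+z|^2}\,dt.$$
The real part is positive. For the imaginary part, pair $t>\varrho$ with $t'=\varrho^2/t$. This reverses the sign of the measure $(t-\varrho)t^{-1/2}|t+z|^{-2}dt$. Since $tt'\le1$,
$$\frac{|t'+a|^2}{t'^2}-\frac{|t+a|^2}{t^2}=\Big(\frac1{t'}-\frac1t\Big)\Big(\frac1{t'}+\frac1t+2\cos\vartheta\Big)>0.$$
So the imaginary part is also positive.

In the disc we can write
$$Z=\sqrt{z+z^{-1}-2\cos\vartheta}\cdot\sqrt z\,S(z).$$
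In the upper half-disc the first factor has argument in $(-\pi/2,0)$. Its boundary values are positive for $\psi<\vartheta$ and negative imaginary for $\psi>\vartheta$. By (4.2), $h$ decreases along radii, and on the upper half-circle it has a strict maximum at $a$. Also $\arg c_*=\arg(\sqrt a\,S(a))-\pi/4$, which proves (iii). As $h(0)=+\infty$, we can take for $\gamma_0$ the radii to $a$ and $\bar a$, joined by a small circular arc passing to the right of $0$. $\square$

The three arcs divide the plane into the exterior $\mathcal O$ of the disc, the lens $\mathcal L$ between $\gamma_0$ and $\gamma_2$, and the region $\mathcal I$ between $\gamma_0$ and $\gamma_1$. In case (W) we use the same letters for the preimages of these arcs and regions under $z=\zeta^2$. Functions of $z$ are also regarded as functions of $\zeta$. For large $n$, the origin and the zeros of $\Omega_n$ lie in a fixed compact subset of $\mathcal I$.

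### 4.2. Normalizing functions

For $z$ in a simply connected neighbourhood of $\overline{\mathcal L}$ and $n$ large, we can write
$$W_n(\zeta)=w_n(\zeta)\,e^{-mV_n(z)},\qquad \operatorname{Re}V_n\to U-H,\quad V_n'\to V',\quad w_n\to w, \tag{4.3}$$
with uniform convergence and with $w$ free of zeros. In cases (D) and (H) take $w_n=1$ and use the equalities in Assumption 3.1. In case (W) take
$$e^{-mV_n(z)}=\rho_n^\kappa\,e^{cm\sqrt z}\prod_{i=1}^{n+1}\big(z+i^2\omega_n^2\rho_n^{-2}\big)^{-1}.$$
Since $x_n/\rho_n\to0$, this gives $w=A_+\zeta^{\kappa+1}$ near the right lens and $w=A_-\zeta^{\kappa+1}$ near the left lens.

The difference $m(V_n'-V')$ need not be bounded. We absorb it by moving the end points.

> **Lemma 4.2.** There are points $a_n\to a$, $a_n'\to\bar a$ and analytic functions $M_n\to M$ near $\overline{\mathcal L}$ with the following properties. Let $R_n=\sqrt{(z-a_n)(z-a_n')}\sim z$ have a cut which agrees with $\gamma_2$ outside shrinking discs about $a,\bar a$. Put
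> $$\Theta_n(z)=\int_{a_n}^zR_nM_n,\qquad \Psi_n=e^{m(V_n+\Theta_n)/2}.$$
> Then $\Psi_n$ extends to a zero-free analytic function off the cut, and $\Psi_n/z^m$ has a finite nonzero limit at infinity. Locally uniformly off $\gamma_2$,
> $$\tfrac1m\log|\Psi_n|\to\operatorname{Re}g,\qquad \tfrac1m\Psi_n'/\Psi_n\to g'.$$
> Moreover $\Theta_n(a_n')=\pm2\pi j$, and the two boundary values of $\Psi_n$ on the cut have product $e^{mV_n}$.

*Proof.* Fix a contour $\mathcal C$ around $\overline{\mathcal L}$ on and inside which (4.3) holds. For $(b,b')$ near $(a,\bar a)$ let
$$\mu_k(b,b')=\frac1{2\pi j}\oint_{\mathcal C}\frac{t^kV'(t)\,dt}{\sqrt{(t-b)(t-b')}},\qquad k=0,1.$$
From $V'/R=2g'/R-M$ we get $(\mu_0,\mu_1)=(0,2)$ at $(a,\bar a)$, and
$$M(z)=-\frac1{2\pi j}\oint_{\mathcal C}\frac{V'(t)\,dt}{R(t)(t-z)}\qquad\text{inside }\mathcal C. \tag{4.4}$$
At $(a,\bar a)$ we therefore have $\partial_b(\mu_0,\mu_1)=-\frac12M(a)(1,a)$, and similarly for $b'$. The Jacobian is $\frac14|M(a)|^2(\bar a-a)$, which is nonzero by Lemma 4.1(iii). Hence the equations $(\mu_0,\mu_1)=(0,2)$ with $V_n'$ in place of $V'$ have solutions $(a_n,a_n')\to(a,\bar a)$.

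Define $M_n$ by (4.4) with $V_n'$ and $R_n$. Outside $\mathcal C$, let $2g_n'$ be $R_n$ times the same expression. Then $2g_n'$ continues inside $\mathcal C$ as $V_n'+R_nM_n$, equals $2/z+O(z^{-2})$ at infinity, and tends to $2g'$.

Thus $g_n=(V_n+\Theta_n)/2$ increases by $2\pi j$ around the cut, and $\Psi_n=e^{mg_n}$ is single-valued. The integral of $R_nM_n$ around the cut is $4\pi j$. The last two assertions follow because $R_n$ has opposite values on the two sides of the cut. $\square$

### 4.3. The limit problem

With $s=\rho_n\zeta$, put $Y_n=Q_nN/\Omega_n$ and $E_n=Y_n-W_nP_n$. The interpolation conditions say that $E_n$ is entire. Define
$$(v_n,v_n^*)=\begin{cases}(P_n/\Psi_n,\ E_n\Psi_n)&\text{in }\mathcal I,\\ (Y_n/(W_n\Psi_n),\ E_n\Psi_n)&\text{in }\mathcal L,\\ (P_n/\Psi_n,\ Y_n\Psi_n)&\text{in }\mathcal O.\end{cases}$$
The degree constraints give
$$v_n=O(\zeta^{\iota}),\qquad v_n^*=O(\zeta^{\ell-1-\iota})\qquad(\zeta\to\infty). \tag{4.5}$$
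Fix a small $\delta>0$. Let $\mathcal D$ be the disc $|\zeta|\le2$ with the open discs of radius $\delta$ about the end points of $\gamma_2$ removed. Multiply $(P_n,Q_n)$ by a constant so that
$$\sup_{\mathcal D}\,(|v_n|+|v_n^*|)=1. \tag{4.6}$$

> **Lemma 4.3.** Along a subsequence, $v_n$ converges uniformly near $0$ to a function $v$ which vanishes at $0$ to order at most $\ell$.

*Proof. Step 1: the arcs.* Let $\chi_n=W_n\Psi_n^2$. A superscript denotes analytic continuation from the region named. Near the open arcs, the definitions and Lemma 4.2 give
$$\begin{aligned}
\gamma_0:&\quad v_n^{\mathcal L}=v_n^{\mathcal I}+\chi_n^{-1}v_n^{*\mathcal I},&& v_n^{*\mathcal L}=v_n^{*\mathcal I},\\
\gamma_1:&\quad v_n^{\mathcal O}=v_n^{\mathcal I},&& v_n^{*\mathcal O}=v_n^{*\mathcal I}+\chi_nv_n^{\mathcal I},\\
\gamma_2:&\quad v_n^{*\mathcal O}=w_nv_n^{\mathcal L},&& v_n^{*\mathcal L}=-w_nv_n^{\mathcal O}+\chi_n^{\mathcal L}v_n^{\mathcal L}.
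\end{aligned} \tag{4.7}$$
By (4.1), $\frac1m\log|\chi_n|\le h+o(1)$ near the open arc $\gamma_1$. Near $\overline{\mathcal L}$ we have $\chi_n=w_ne^{m\Theta_n}$. So Lemma 4.1(ii) shows that $\chi_n^{-1}$, $\chi_n$ and $\chi_n^{\mathcal L}$ tend to zero uniformly near each interior point of $\gamma_0$, $\gamma_1$ and $\gamma_2$, respectively.

*Step 2: the end points.* Consider the disc of radius $2\delta$ about an end point at which $z=a$. The case $z=\bar a$ is the same, because measuring $\Theta_n$ from $a_n'$ changes $e^{m\Theta_n/2}$ at most by a sign.

In this disc $\Theta_n=\frac43f_n^{3/2}$, where the $f_n$ are conformal and converge to
$$f=(c_*/2)^{2/3}(1-z/a)+O\big((z-a)^2\big).$$
By Lemma 4.1(iii), the arc $f(\gamma_0)$ leaves $0$ at an angle $\psi_0\in(-\pi/6,\pi/6)$. The images of the other two arcs leave at the angles $\psi_0\pm\pi/2$.

The three Airy functions $\varpi\operatorname{Ai}(\varpi\,\cdot)$ with $\varpi^3=1$ have sum zero, and any two have a nonzero constant Wronskian. For small $\delta$ we can label them $\mathcal A_0,\mathcal A_1,\mathcal A_2$ so that the root $\varpi$ belonging to $\mathcal A_k$ has two properties: $|\arg(\varpi f)|<\pi/3$ on $\gamma_k$, and $|\arg(\varpi f)|\le\pi-\epsilon$ in the two regions adjacent to $\gamma_k$.

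The analytic functions
$$(F_0,F_1,F_2)=e^{mV_n/2}\,(E_n,\ W_nP_n,\ -Y_n)$$
also have sum zero. Hence there are analytic functions $B_n,C_n$ in the disc such that
$$F_k=m^{1/6}B_n\,\mathcal A_k(m^{2/3}f_n)+m^{-1/6}C_n\,\mathcal A_k'(m^{2/3}f_n),\qquad k=0,1,2.$$
The pair $(e^{-m\Theta_n/2}v_n^*,\ e^{m\Theta_n/2}w_nv_n)$ equals $(F_0,F_1)$ in $\mathcal I$, $(F_0,-F_2)$ in $\mathcal L$ and $(-F_2,F_1)$ in $\mathcal O$. So $F_k$ occurs only in the regions adjacent to $\gamma_k$. There we can use the standard formulas [13]
$$\operatorname{Ai}(\xi)\sim\frac{e^{-2\xi^{3/2}/3}}{2\sqrt\pi\,\xi^{1/4}},\qquad \operatorname{Ai}'(\xi)\sim-\xi^{1/2}\operatorname{Ai}(\xi)\qquad(|\arg\xi|\le\pi-\epsilon).$$
The exponential factor of $\mathcal A_k$ is whichever of $e^{\pm m\Theta_n/2}$ decays on $\gamma_k$. All the exponentials therefore cancel, and
$$\begin{bmatrix}v_n^*\\ w_nv_n\end{bmatrix}=\left(f^{-1/4}\begin{bmatrix}c_1&-c_1f^{1/2}\\ c_2&c_2f^{1/2}\end{bmatrix}+o(1)\right)\begin{bmatrix}B_n\\ C_n\end{bmatrix}. \tag{4.8}$$
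This holds uniformly on closed annuli about the end point. The constants $c_1,c_2$ are nonzero and depend only on the region.

By (4.6) and (4.8), $B_n$ and $C_n$ are bounded on the circle of radius $2\delta$, and hence inside it. Using (4.8) again, $v_n$ and $v_n^*$ are bounded on every such annulus.

*Step 3: the limit.* Step 2, (4.5), (4.6) and the maximum principle bound $v_n,v_n^*$ on every compact set which avoids the end points. By (4.7), their continuations across the open arcs are locally bounded too. Montel's theorem gives limits $v,v^*$, with uniform convergence on $\mathcal D$ up to the arcs. By (4.6), the limits are not both zero.

By (4.7), $v$ and $v^*$ are analytic off $\gamma_2$. Their inner and outer boundary values on $\gamma_2$ satisfy
$$v^*_{\rm out}=w\,v_{\rm in},\qquad v^*_{\rm in}=-w\,v_{\rm out}. \tag{4.9}$$
The complement of $\gamma_2$ is connected, so neither function vanishes identically. They satisfy (4.5). They also satisfy (4.8) without the error term, with analytic functions $B,C$.

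It follows that $\Pi=Rvv^*$ has no jump and is bounded at the end points. By (4.5), $\Pi$ is a nonzero polynomial in $\zeta$ of degree at most $\ell+d-1$. This proves the lemma when $d=1$.

*Step 4: case (W).* Suppose that $v$ vanishes at $0$ to order $\ell+1$. Then $\Pi$ is a multiple of $\zeta^{\ell+1}$. Consequently $v$ and $v^*$ have no other zeros, even on the sides of $\gamma_2$. Their orders in (4.5) are exact, and $B\ne0$ at the end points.

The function $\eta(z)=(z-\cos\vartheta+R(z))/\sin\vartheta$ has no zeros and has a simple pole at infinity. It satisfies $\eta_{\rm in}\eta_{\rm out}=-1$. Hence
$$F(\zeta)=\frac{v(\zeta)}{v^*(\zeta)\,\zeta^{\ell+1}\,\eta(\zeta^2)^{\iota-\ell}}$$
and $1/F$ are bounded and analytic on the sphere slit along the two arcs of $\gamma_2$. Since $|\zeta|=1$ on the slits, (4.9) gives $|F_{\rm in}F_{\rm out}|=|A_+|^{-2}$ on the right slit and $|F_{\rm in}F_{\rm out}|=|A_-|^{-2}$ on the left slit.

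By the Appendix, the slit sphere is conformally equivalent to an annulus with radii $\Lambda$ and $1$. The map $\zeta\mapsto1/\bar\zeta$ exchanges the two sides of each slit and corresponds to a reflection of the annulus in a diameter. So the means of $\log|F|$ over the two boundary circles are $-\log|A_+|$ and $-\log|A_-|$.

For a zero-free analytic function on an annulus, the mean of $\log|F|$ on the circle of radius $r$ is $k\log r$ plus a constant, where the integer $k$ is the winding number. Thus $|A_-/A_+|$ is an integer power of $\Lambda$. This contradicts (W). $\square$

### 4.4. Return to the original variable

Lemmas 4.1(i) and 4.2 give, locally uniformly in $s$,
$$\Psi_n\big((s/\rho_n)^d\big)\big/\Psi_n(0)\to e^{-\tau s/2}.$$
Indeed, $mg'(0)/\rho_n^d$ equals $-\tau/2$ in case (D) and tends to $0$ otherwise.

Let $\mu\le\ell$ be the order of the zero of $v$ at $0$. By Hurwitz's theorem, exactly $\mu$ zeros of $v_n$ tend to $0$. Factoring them out of $P_n=v_n\Psi_n$ gives
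$$P_n(s)=\lambda_n\,\pi_n(s)\,e^{-\tau s/2}\,(1+o(1))$$
locally uniformly. Here $\pi_n$ is a polynomial of degree $\mu$ whose largest coefficient has modulus $1$, and $|\lambda_n|\ge\epsilon\rho_n^{-\mu}|\Psi_n(0)|$ for some $\epsilon>0$. We may suppose that $\pi_n\to\pi_\infty\neq0$.

For bounded $s$, upper semicontinuity of the logarithm gives $\limsup\frac1m\log|\Omega_n(s/\rho_n)|\le U(0)$, uniformly. Also $U(0)-2\operatorname{Re}g(0)=-h(0)<0$ by the proof of Lemma 4.1. Since $\rho_n$ grows polynomially, for some $\epsilon'>0$ we have
$$Q_nN-P_nD=\Omega_nv_n^*/\Psi_n=O\big(e^{-\epsilon' n}|\Psi_n(0)|\big)=o(|\lambda_n|).$$
Hence $Q_nN/\lambda_n\to\pi_\infty e^{-\tau s/2}D$, and so $N$ divides $\pi_\infty D$. As $N$ and $D$ are coprime and $\deg\pi_\infty\le\ell$, the polynomial $\pi_\infty$ is a constant multiple of $N$. Therefore $(P_n,Q_n)/\lambda_n$ converges to a nonzero multiple of $(N_*,D_*)$. Near the zeros of $N$, the convergence of $Q_n/\lambda_n$ follows from the maximum principle. This proves Proposition 3.4. $\square$

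**Remark 4.4.** When $d=1$ and $\sigma=0$, the proof uses only that the scaled nodes tend to $0$. So Proposition 3.4 also holds for $2n+1$ arbitrary complex nodes of size $o(n)$ for plants of delay type, and of size $o(n^2)$ for plants of heat type. For the exponential function this relaxes the condition $O(n^{1-\epsilon})$ in [5, Theorem 1.1(ii)].

## 5. Examples

**Example 5.1.** Let $\mathbf G(s)=Ke^{-\tau s}/(s^2+as+b)$ with $K\neq0$ and $a,b,\tau>0$. This plant is of delay type. If $\limsup\omega_n\tau<\pi$, the law selects
$$N_*=\frac Kb\,e^{-\tau s/2},\qquad D_*=\frac{s^2+as+b}{b}\,e^{\tau s/2}.$$
The parameters are recovered from four limiting coefficients:
$$\tau=-\frac{2p_1^*}{p_0^*},\qquad \frac1b=q_2^*-\frac{\tau q_1^*}2+\frac{\tau^2}8,\qquad a=b\Big(q_1^*-\frac\tau2\Big),\qquad K=bp_0^*.$$
For the values in [4, Example 5.1], the limits are $(p_0^*,p_1^*,q_1^*,q_2^*)=(1.5,\,-0.075,\,0.35,\,1.01625)$.

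**Example 5.2.** Let $\theta\in C^2[0,1]$ and $\lambda\in C[0,1]$ be positive. Consider
$$w_t=(\theta w_\xi)_\xi-\lambda w,\qquad w_\xi(0,t)=0,\qquad w_\xi(1,t)=u(t), \tag{5.1}$$
with output $y(t)=w(0,t-\tau)$, where $\tau\ge0$. The classical Sturm–Liouville asymptotics [14, Chapter I] give
$$\frac{e^{-\tau s}}{\mathbf G(s)}=c_0\sqrt s\,\sinh(T\sqrt s)+O\big(e^{T\operatorname{Re}\sqrt s}\big),\qquad T=\int_0^1\theta^{-1/2}d\xi,\quad c_0>0.$$
The plant is of heat type if $\tau=0$ and of delay type if $\tau>0$. Under the corresponding condition on $\omega_n$, the selected numerator is $\mathbf G(0)e^{-\tau s/2}$. So $\tau=-2p_1^*/p_0^*$, whatever the unknown functions $\theta$ and $\lambda$ are. The law thus separates the sensor delay from the lag caused by diffusion.

**Example 5.3.** Let $EI\in C^2[0,1]$ be positive. Consider the damped string
$$w_{tt}=(EI\,w_\xi)_\xi,\qquad w_\xi(0,t)=w_t(0,t),\qquad w(1,t)=u(t),\qquad y(t)=w(0,t).$$
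With $T=\int_0^1EI^{-1/2}d\xi$, the same asymptotics give
$$\frac1{\mathbf G(s)}=\Big(\frac{EI(0)}{EI(1)}\Big)^{1/4}\Big(\cosh Ts+\sqrt{EI(0)}\,\sinh Ts\Big)+O\Big(\frac{e^{T|\operatorname{Re}s|}}{|s|}\Big).$$
Hence $A_-/A_+=(1-\sqrt{EI(0)})/(1+\sqrt{EI(0)})$. If $\omega_n\to0$ and $|A_-/A_+|\notin\{0,\Lambda,\Lambda^2,\dots\}$, the law selects $(1,1/\mathbf G)$. The excluded values of $EI(0)$ form a countable subset of $[0.64,1.55]$. In particular, the result applies to $EI=20+10\xi$ and $\omega_n=1/(n+1)$, as in [4, Example 5.3].

### 5.1. Divergence for a distributed sensor

Convergence does not hold for every plant admitted in [4]. Take (5.1) with constant $\theta,\lambda>0$ and output $y=\int_0^1\psi(\xi)w(\xi,t)\,d\xi$, where $\psi\in L^2(0,1)$. Let $e_k$ be the orthonormal cosine basis. The transfer function is
$$\mathbf G_\psi(s)=\sum_{k\ge0}\frac{\theta\,e_k(1)\langle\psi,e_k\rangle}{s+\lambda+\theta\pi^2k^2},$$
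which is a ratio of entire functions of order at most $1/2$. The following result is in the spirit of the divergence theorems for rational interpolants in [12].

> **Proposition 5.4.** Fix any sequence $\omega_n>0$. There is a dense $G_\delta$ set of $\psi\in L^2(0,1)$ such that, for every $L$, there is $n>L$ for which (2.2) converges and $\lim_{t\to\infty}\bar q_1(t)>L$.

*Proof.* For $L\in\mathbb N$, let $\mathcal V_L$ be the set of $\psi$ for which, for some $n>L$, (3.2) has a unique minimizer and $\bar Q_n'(0)>L$. This set is open. By Lemma 3.3(i) and Baire's theorem, it suffices to show that it is dense.

Take $n>L$ and a function $\psi$ whose nonzero cosine coefficients are exactly the first $n-1$. Such functions are dense as $n$ varies. The real-linear map $\varphi\mapsto(\mathbf G_\varphi(ji\omega_n))_{i=1}^{n+1}$ is injective on the span of $e_0,\dots,e_{2n+1}$, because a nonzero numerator of degree at most $2n+1$ cannot vanish on $X_n$. So this map is onto $\mathbb C^{n+1}$. Fix $0<\mu<\min(\lambda,1/L)$ and choose $\varphi$ with $\mathbf G_\varphi=1/(s+\mu)$ on $X_n$.

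For $\epsilon\neq0$, the function $\mathbf G_{\psi+\epsilon\varphi}$ agrees on $X_n$ with
$$\mathbf G_\psi+\frac\epsilon{s+\mu}=\frac PQ,\qquad Q(0)=1,$$
written in lowest terms. Here $Q$ has degree $n$ and only negative zeros, one of which is $-\mu$. Thus $Q'(0)\ge1/\mu>L$, and $(P,Q)$ makes (3.2) zero. For any other minimizer $(\tilde P,\tilde Q)$, the polynomial $\tilde PQ-P\tilde Q$ has degree at most $2n$ and vanishes at $2n+2$ points. This forces $(\tilde P,\tilde Q)=(P,Q)$. So $\psi+\epsilon\varphi\in\mathcal V_L$ for every $\epsilon\ne0$, which proves density. $\square$

## 6. Conclusions

Under Assumption 3.1, the update law of [4] needs no known coefficients beyond a normalization. It resolves the ambiguity in (2.1) by selecting the coprime representation of least exponential type. The frequency threshold for delays is sharp, and Proposition 5.4 shows that some restriction on the plant is necessary.

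We have not determined the behaviour of the law at the excluded reflection coefficients, or which plants with infinitely many zeros lead to convergence. Our results also concern noise-free data and the iterated limit in $t$ and $n$. The time needed to approach that limit, and its sensitivity to noise, remain to be studied.

## Appendix A

Let $a=e^{j\vartheta}$ with $\sin(\vartheta/2)=k_0$. Put $t=x^2$, $x=\tan(\psi/2)$ and $\Delta=(1-k_0^2\sin^2\psi)^{1/2}$. Then
$$|t+a|=(1+x^2)\Delta,\qquad \frac{dt}{\sqrt t\,|t+a|}=\frac{d\psi}\Delta,\qquad 2\,\frac{d(x\Delta)}{d\psi}=\frac{x^2}\Delta+2\Delta-\frac1\Delta.$$
Integrating over $0<\psi<\pi$, and using $x(\Delta-1)\to0$ as $\psi\to\pi$, we get
$$\int_0^\infty\frac{dt}{\sqrt t\,|t+a|}=2\mathsf K,\qquad \int_0^\infty\Big(\frac{\sqrt t}{|t+a|}-\frac1{\sqrt t}\Big)dt=2\mathsf K-4\mathsf E=0. \tag{A.1}$$

Next consider the differential $d\zeta/R(\zeta^2)$, which is holomorphic on the slit sphere in Lemma 4.3. By (A.1), its integral along the imaginary axis, which separates the slits, is $\pm2j\mathsf K$. For $\zeta=e^{j\psi}$ we have $R(\zeta^2)^2=4\zeta^2(k_0^2-\sin^2\psi)$. So the differential is imaginary along the slits, and its integral along the upper arc between them is $\pm\mathsf K'$.

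Therefore $(\pi/\mathsf K)\operatorname{Re}\int d\zeta/R(\zeta^2)$ is harmonic on the slit sphere and constant on each slit. The two constants differ by $\pi\mathsf K'/\mathsf K$, and the conjugate function has period $2\pi$. Hence the slit sphere is conformally equivalent to an annulus whose radii have ratio $e^{-\pi\mathsf K'/\mathsf K}=\Lambda$.
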